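# On the Cost of Replacing Noisy Links by Bit Pipes in Wiretap Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much secrecy capacity an acyclic network can lose when its noisy links are replaced by noiseless bit pipes. The noisy links are independent copies of one finite channel $V$, and every node has a private key. We first consider an eavesdropper who may tap relay nodes, learning their keys and received signals. Unless $V$ is a noiseless channel followed by randomization from which its output can be recovered, the loss can be a factor polynomial in the size of the network, however large the replacing pipes are. We then consider an eavesdropper who taps only noiseless links. For pipes of the same capacity as $V$, the worst-case loss factor is exactly the largest Wyner common information across $V$ divided by the capacity of $V$. Both results use multicast networks with large wiretap sets. A strict loss occurs already with one source, one sink, one noisy link and one tapped link at a time. This disproves a network equivalence theorem that has been stated for both weak and strong secrecy.

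## I. Introduction

Consider a secret message that has to cross a network of independent point-to-point links, some of which are noisy. The usual design has two layers. A channel code turns each link into a bit pipe, and a secure network code in the sense of Cai and Yeung [2] runs over the pipes. The question is how much rate this design can give up.

Without secrecy it gives up nothing. Koetter, Effros and Médard [3] proved that a noisy link and a pipe of the same capacity are interchangeable in every network.

An extension to weak secrecy was stated by Dikaliotis, Yao, Ho, Effros and Kliewer [4]. By their Theorems 2 and 3, for a broad class of wiretap channels, the noiseless model never has a smaller capacity region, and it has the same region when the replaced link is untapped or is tapped alone. The gap that they exhibit is in the opposite direction: the noiseless model achieves rate $1$, and the noisy network at most $0.875$.

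Jalali and Ho [1] studied two models: discrete memoryless networks with tapped nodes, and noiseless networks with tapped links. They compared weak and strong secrecy in both, and bounded the capacity region of the second in terms of the entropic region. They also concluded that the equivalence of [4], for an eavesdropper on one channel, extends to strong secrecy. This would carry their bounds over to noisy networks.

In this paper we determine how far such a reduction can go in each of the two models. Our networks are acyclic, their nodes have private keys, and their noisy links are copies of a finite channel $V$ of capacity $C(V)>0$. Let $C^*(V)$ be the maximum, over input laws, of the Wyner common information of the input and the output.

1. *Tapped nodes* (Theorem 1). Suppose that two distinct rows of $V$ have overlapping supports. Then there are arbitrarily large multicast networks with $L$ links whose secrecy capacity falls by a factor of at least $L^{\delta}$, where $\delta=\delta(V)>0$, when the noisy links become pipes of any capacity. For all other channels there is no loss.
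2. *Tapped links* (Theorem 2). If only pipes can be tapped, the worst-case loss factor for pipes of capacity $C(V)$ is exactly $C^*(V)/C(V)$. It equals $2$ for the binary erasure channel with erasure probability $1/2$, and is unbounded over erasure channels.
3. *One tapped link* (Theorem 3). Every pipe of capacity below $C^*(V)$ causes a strict loss in some unicast network with one noisy link and singleton wiretap sets.

Hence Theorems 2 and 3 of [4] are false as stated, and so is the consequence drawn from them in [1]. We make no claim against the numbered theorems of [1]. The reason for the failure is that emulating a link by a jointly typical codeword removes the entropy of its noise, and our codes use this entropy as a key.

Several ingredients are known. Noise yields oblivious transfer [5], [6], and the three information terms behind Theorem 1 are the "tension" of [7]. Those results concern secure computation, whereas our networks only deliver a message. Wyner's common information [8] is the rate needed to synthesize a channel without common randomness [9], [10], which gives the easy half of Theorem 2. Chan and Grant [11] built networks that enforce a prescribed entropy function, and Huang et al. [12] tested the delivery of keys by singly tapped links. Csirmaz [13] observed that auxiliary variables can certify, through the inequality of [14], that mutual information is not extractable. Our Lemma 2 gives such a certificate for the full Wyner common information. Amplifying a gap by a product construction follows [15], [16], although our product acts on secret keys and has to withstand unlimited public communication.

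Section II collects notation and facts about entropy functions. Section III defines the model, and Section IV constructs and analyzes the networks. Sections V and VI treat tapped nodes and tapped links. Section VII concludes.

## II. Notation and definitions

### A. Notation

Logarithms are binary, $[1:m]=\{1,\dots,m\}$, and $Z_A=(Z_i:i\in A)$. Random variables take finitely many values unless stated otherwise. Wyner's common information is
$$C(X;Y)=\min_{U:\,I(X;Y|U)=0}I(X,Y;U).$$
We put $C^*(V)=\sup C(X;Y)$, where $Y$ is the output of $V$ on input $X$ and the supremum is over the law of $X$. Note that $C^*(V)\ge C(V)$.

### B. Coding for i.i.d. sequences

We use three standard results for i.i.d. pairs $(X^N,Y^N)$ [17], [18], [19]. Each holds with error probability and total variation error exponentially small in $N$.

- $X^N$ can be compressed at any rate above $H(X)$.
- At any rate below $H(X|Y)$, some function of $X^N$ is uniform and independent of $Y^N$.
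- At any rate below $I(X;Y)$, one public message from the holder of $X^N$ to the holder of $Y^N$ gives them a common uniform key that is independent of that message.

### C. Entropic region

A function $g$ on the finite subsets of a ground set is *almost entropic* if its restriction to every set of $k$ elements lies in the closure $\overline{\Gamma_k^*}$ of the entropic region. We write $g(A|B)$ and $I_g(A;B|C)$ for the usual combinations of its values.

These functions form a closed convex cone, which is preserved by grouping elements and by conditioning. By Tychonoff's theorem, a system of closed constraints on bounded values has an almost entropic solution whenever each finite subsystem has one. We refer to this as compactness. We need three further facts.

**(E1) Copying** [20]. Let $\mathcal B$ be a finite subset of the ground set. Then $g$ has an almost entropic extension by elements $a'$, one for each old element $a$, with $b'=b$ for $b\in\mathcal B$, such that
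$$g(A')=g(A),\qquad I_g(A_1;A_2'|\mathcal B)=0$$
for all finite sets $A,A_1,A_2$ of old elements. For random variables this is conditionally independent resampling given $\mathcal B$. The general case follows by limits and compactness.

**(E2) Removing private parts** [21]. On a finite ground set, let $0\le\mu_a\le g(a\,|\,\text{all other elements})$. Then $A\mapsto g(A)-\sum_{a\in A}\mu_a$ is almost entropic.

**(E3) The inequality of [14].** Define
$$\eta(g)=I_g(1;2)-I_g(1;2|3)-I_g(1;2|4)-I_g(3;4).$$
Every almost entropic $g$ on $\{1,2,3,4,W\}$ satisfies
$$\eta(g)\le I_g(1;2|W)+I_g(1;W|2)+I_g(2;W|1).$$

An *extension* of $(X,Y)$ is a tuple of nonconstant random variables $(Z_1,\dots,Z_m)$ with $Z_1=X$ and $Z_2=Y$. We denote its entropy function by $h(A)=H(Z_A)$.

**Lemma 1** ([13, Section II]). Suppose that the matrix of the law of $(X,Y)$ has, after relabeling, entries $p_{11},p_{12},p_{21}>0$ and $p_{22}$ with $p_{11}p_{22}<p_{12}p_{21}$. Then $(X,Y)$ has an extension with $m=4$ and $\eta(h)>0$.

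**Lemma 2.** Let $0\le c_0<C(X;Y)$. Then $(X,Y)$ has an extension for which no almost entropic $g$ on $[1:m]\cup\{W\}$ satisfies
$$g=h\ \text{ on }[1:m],\qquad I_g(1;2|W)=0,\qquad g(W)\le c_0. \tag{1}$$

Lemma 2 is proved in Appendix A. Wyner's converse does not apply to it, since only entropies are prescribed and the underlying variables need not be sequences.

## III. Wiretap networks with noisy links

A network $\mathcal N$ is a finite directed acyclic multigraph. Each link is either a bit pipe of given capacity or an independent copy of $V$. At blocklength $n$, a pipe of capacity $c$ carries one of at most $2^{nc}$ symbols, and a noisy link is used $n$ times. One source holds a uniform message $M$ of rate $R$, and every sink demands it.

Each node has a private key. The keys are independent of each other and of $M$, and the code chooses their laws. The *view* of a node consists of its key, its received blocks and, at the source, $M$. A node's outgoing blocks are functions of its view.

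A *wiretap set* $\alpha$ is a set of pipes and non-source nodes. Its observation $O_\alpha$ consists of the contents of those pipes and the views of those nodes. The network comes with a collection of wiretap sets, and it is *link-tapped* if they contain only pipes. If keys are regarded as channel outputs delivered to the nodes, tapping a node has the same meaning as in [1, Section III].

A rate is achievable with weak secrecy if the error probability and all the quantities $I(M;O_\alpha)/n$ can be made to vanish. Strong secrecy requires $I(M;O_\alpha)\to0$. The secrecy capacity $C_s(\mathcal N)$ may be read in either sense throughout, because our codes are strongly secure and our converses assume only weak secrecy.

The *noiseless model* $\mathcal N[c]$ is obtained by replacing every copy of $V$ by a pipe of capacity $c$ and keeping the wiretap sets. The two-layer design achieves $C_s(\mathcal N[C(V)])$.

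## IV. Key distribution networks

A *supply* is a network without messages, together with a list of *outlets*. An outlet is a triple $(a,b,\alpha)$ of two nodes and a wiretap set. Its purpose is to give $a$ and $b$ a key hidden from $\alpha$. Keys at different outlets may be dependent.

We say that a node *hears* another if it has an incoming pipe from it that is wide enough for the code of Section IV-B. No converse uses the capacities of these wide pipes.

### A. Network construction

Fix an input $X$ of $V$, its output $Y$, and an extension $(Z_1,\dots,Z_m)$. Put $\rho=h([1:m])+1$. We first describe a *cell*, which turns keys at its inputs into keys at its outlets.

The cell has nodes $u,v,w$, and a node $d_A$ for each nonempty $A\subseteq[1:m]$. We write $i$ for $\{i\}$. Parallel copies of $V$ lead from $u$ to $v$, and $w$ hears $u$ and $v$. The *sender* of $A$ is $u$ if $A=\{1\}$, $v$ if $A=\{2\}$, and $w$ otherwise. Node $d_A$ hears the sender of $A$ through a pipe whose content we call $F_A$.

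For each $A$ the cell has an *input* of nominal rate $h(A)$. To attach an external outlet $(a,b,\alpha)$ to this input, let the sender of $A$ hear $a$ and let $d_A$ hear $b$. Let $\beta_A$ consist of $\alpha$ and the pipe carrying $F_A$, and put $\beta=\bigcup_A\beta_A$.

Each outlet $t$ of the cell has two new nodes $a_t,b_t$ and a rate $\rho_t$. There are three types.

1. There is one outlet for each pair $\emptyset\ne B\subseteq A$ with $|A|\ge2$. Node $a_t$ hears $d_A$, and $b_t$ hears $d_i$ for all $i\in B$. The wiretap set is $\beta$, and $\rho_t=h(B)$.
2. There is one outlet in which $a_t$ hears $d_1$, and $b_t$ hears $d_2$ and $a_t$. The wiretap set consists of $\beta_1\cup\beta_2$ and the pipe from $a_t$ to $b_t$. Here $\rho_t=I(X;Y)$.
3. There are two outlets, used only for Theorem 1, in which $b_t$ hears $d_{[1:m]}$. In the first, $a_t$ hears $d_1$, the wiretap set is $\beta\cup\{v\}$, and $\rho_t=H(X|Y)$. In the second, $a_t$ hears $d_2$, the wiretap set is $\beta\cup\{u\}$, and $\rho_t=H(Y|X)$.

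To equalize the rates, each outlet $t$ also has a *padding input* of nominal rate $\rho-\rho_t$. When $(a,b,\alpha)$ is attached to it, $a_t$ hears $a$, $b_t$ hears $b$, and $\alpha$ is added to the wiretap set of $t$. We write $r_e\in(0,\rho]$ for the nominal rate of an input $e$ of either kind.

Now define supplies $\mathcal S_d(\kappa)$ for $\kappa>0$. The index set of their outlets does not depend on $\kappa$.

- $\mathcal S_0(\kappa)$ is one pipe of capacity $\kappa$ from $a$ to $b$, with the outlet $(a,b,\emptyset)$.
- To build $\mathcal S_{d+1}(\kappa)$, put $\sigma=\kappa/\rho$ and take a separate copy of $\mathcal S_d(\sigma r_e)$ for each input $e$. For each outlet index $j$ of $\mathcal S_d$, add a cell with $\lceil\sigma\rceil$ noisy links, and attach its input $e$ to outlet $j$ of copy $e$. We call $\sigma$ the *scale* of these cells. Their outlets are the outlets of $\mathcal S_{d+1}(\kappa)$.

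Finally, $\mathcal N_d(\kappa)$ is obtained by adding a source to $\mathcal S_d(\kappa)$. For each outlet $(a,b,\alpha)$, node $a$ hears the source, and $b$ hears $a$ through a new pipe. Node $b$ is a sink, and $\alpha$ together with the new pipe is a wiretap set.

### B. Code construction

**Lemma 3.** $C_s(\mathcal N_d(\kappa))\ge\kappa$.

*Proof.* We show by induction that, at every rate below $\kappa$, the supply $\mathcal S_d(\kappa)$ has codes with the following property. At each outlet the two nodes compute keys which, up to exponentially small total variation, are equal, uniform and independent of the observation of that outlet. A one-time pad at every outlet then proves the lemma. The case $d=0$ is clear.

Consider a cell of scale $\sigma$. The attached outlets forward only their keys. They lie in disjoint supplies, so we may treat these keys as ideal and independent, with $(1-\epsilon/2)\sigma r_en$ bits at input $e$.

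Let $N=\lfloor(1-\epsilon)\sigma n\rfloor$. Node $u$ draws $X^N$ and transmits it, so that $v$ receives $Y^N$. Both pass their sequences to $w$, which draws $Z_3^N,\dots,Z_m^N$. The sender of $A$ compresses $Z_A^N$ and encrypts it with the key of input $A$ to form $F_A$. Thus $d_A$ recovers $Z_A^N$, while the observation of $\beta$ is independent of $Z_{[1:m]}^N$. Tapping $v$ as well reveals only $Y^N$ about these sequences, and tapping $u$ reveals only $X^N$.

At an outlet of type 1 both nodes know $Z_B^N$ and extract a key from it. At the outlet of type 2 they run one-way key agreement on $(X^N,Y^N)$. At the outlets of type 3 they extract from $X^N$ a key independent of $Y^N$, or the reverse. By Section II-B, the rate tends to $\sigma\rho_t$ as $\epsilon\to0$. Appending the padding key brings it to $\sigma\rho=\kappa$. ∎

### C. Performance of the noiseless model

We first study a noiseless cell in isolation. Let $W$ be everything that $u$ sends to $v$. At input $e$, let $P_e$ and $Q_e$ be the blocks arriving from the attached nodes $a$ and $b$, and let $O_e$ be the observation of the attached wiretap set.

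A *$c$-run* consists of mutually independent triples $(P_e,Q_e,O_e)$ with arbitrary laws, arbitrary private keys and encoders in the cell, and a number $N>0$ with $H(W)\le cN$. No other capacity is imposed, and $c=\infty$ is allowed. The *value* of input $e$ is $I(P_e;Q_e|O_e)/N$. The value of an outlet $(a,b,\alpha)$ is
$$I(\text{view of }a;\ \text{view of }b\mid O_\alpha)/N.$$
A *$c$-mixture* is a finite convex combination of $c$-runs, with the values averaged.

**Lemma 4.** Let $\Delta\ge0$. Suppose that in a $c$-mixture every input $e$ has value at most $\lambda r_e$ and every outlet has value at least $\lambda\rho-\Delta$. Then there is an almost entropic $g$ on $[1:m]\cup\{W\}$ with
$$|g(A)-\lambda h(A)|\le m\Delta\quad(A\subseteq[1:m]),\qquad I_g(1;2|W)\le4\Delta,\qquad g(W)\le c. \tag{2}$$
If the outlets of type 3 are present, then also $I_g(1;W|2)\le6\Delta$ and $I_g(2;W|1)\le6\Delta$.

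*Proof.* All entropies below are divided by $N$ and averaged over the mixture. Put
$$O=(O_A,F_A)_A,\qquad O^\circ=(O_1,F_1,O_2,F_2).$$
Let $\Theta$ consist of all the $P_A$ and the keys of $u,v,w$. It determines $W$, all the $F_A$, and the views $\Lambda_u,\Lambda_v$ of $u$ and $v$. Since the inputs are independent,
$$\text{given }(P_A,O_A),\ \ Q_A\text{ is independent of }\big(\Theta,O,(Q_{B})_{B\ne A}\big). \tag{3}$$

*i. Outlet values.* The padding input contributes at most $\lambda(\rho-\rho_t)$ to the value of outlet $t$. Private keys contribute nothing. A message from $a_t$ that is added to the conditioning cannot increase the conditional mutual information. Hence the outlets of types 1 and 2 give
$$I\big(Q_A;(Q_i)_{i\in B}\,\big|\,O\big)\ge\lambda h(B)-\Delta, \tag{4}$$
$$I(Q_1;Q_2|O^\circ)\ge\lambda I(X;Y)-\Delta. \tag{5}$$
By (3), the first outlet of type 3 gives
$$I(Q_1;\Theta|O,\Lambda_v)\ge I(Q_1;Q_{[1:m]}|O,\Lambda_v)\ge\lambda H(X|Y)-\Delta. \tag{6}$$

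*ii. The entropy function.* Take the entropy function of $((Q_A)_A,W,O^\circ,O)$, and remove the private part $\mu_A=H(Q_A|P_A,O_A)$ from each $Q_A$. By (3) and (E2), the result $G$ is almost entropic. Conditional mutual informations between disjoint sets are unchanged. Moreover,
$$G(Q_A|O)+I(Q_A;O|O_A)=I(P_A;Q_A|O_A)\le\lambda h(A). \tag{7}$$
For $i\in A$ and $|A|\ge2$, (4) and (7) give $G(Q_i|Q_A,O)\le\Delta$. Using (4) once more for the lower bound, we obtain, for every nonempty $A$,
$$\lambda h(A)-\Delta\le G\big((Q_i)_{i\in A}\,\big|\,O\big)\le\lambda h(A)+m\Delta. \tag{8}$$

*iii. The public messages of $w$.* Node $w$ could use its tapped pipes to correlate $Q_1$ with $Q_2$. The outlet of type 2 limits this. By (7) and (8), we have $I(Q_i;O|O^\circ)\le I(Q_i;O|O_i)\le\Delta$ for $i=1,2$, and $I(Q_1;Q_2|O)\le\lambda I(X;Y)+\Delta$. Together with (5), this gives
$$I(Q_1,Q_2;O|O^\circ)=\sum_{i=1}^2I(Q_i;O|O^\circ)+I(Q_1;Q_2|O)-I(Q_1;Q_2|O^\circ)\le4\Delta. \tag{9}$$

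*iv. The link from $u$ to $v$.* Input 1 and the key of $u$ determine $W$ and $F_1$. Input 2 and the key of $v$ are independent of these, and together with $W$ they determine $F_2$. Therefore
$$I(Q_1;Q_2|W,O^\circ)=0. \tag{10}$$
Suppose that the outlets of type 3 are present. By (3) and (6),
$$I(Q_1;\Lambda_v|O^\circ)\le I(Q_1;\Theta,O|O_1)-I(Q_1;\Theta|O,\Lambda_v)\le\lambda I(X;Y)+\Delta.$$
The view $\Lambda_v$ determines $W$ and $P_2$, so $I(Q_1;Q_2|\Lambda_v,O^\circ)=0$ by (3). With (5),
$$I(Q_1;W|Q_2,O^\circ)\le I(Q_1;\Lambda_v|O^\circ)-I(Q_1;Q_2|O^\circ)\le2\Delta. \tag{11}$$
Since $\Lambda_u$ determines $W$ and $P_1$, the same bound holds with $1$ and $2$ exchanged.

*v. Conclusion.* Use (E1) to extend $G$ by a copy $W'$ of $W$ over $\{Q_1,Q_2,O^\circ\}$. By (9), $I_G(Q_1,Q_2,W';O|O^\circ)\le4\Delta$. Replacing $O^\circ$ by $O$ therefore raises any conditional mutual information among $Q_1,Q_2,W'$ by at most $4\Delta$. Let $g$ be $G(\cdot|O)$ on $Q_1,\dots,Q_m,W'$. The claims follow from (8), (10) and (11). ∎

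Call a pair $(\lambda,\lambda')$ a *$c$-step* if every $c$-mixture whose input values are at most $\lambda r_e$ has an outlet of value at most $\lambda'\rho$.

**Lemma 5.** Let $\lambda_0=1$, and let $(\lambda_k,\lambda_{k+1})$ be a $c'$-step for each $k<d$. If $c\lceil\sigma\rceil\le c'\sigma$ for the scale $\sigma$ of every cell of $\mathcal N_d(\kappa)$, then
$$C_s(\mathcal N_d(\kappa)[c])\le\lambda_d\kappa.$$

*Proof.* For a code of blocklength $n$ on a noiseless supply, let $\nu_j$ be the value of outlet $j$, normalized by $n$. We construct probability vectors $\pi^{(k)}$, independent of the code and of $\kappa'$, such that
$$\sum_j\pi_j^{(k)}\nu_j\le\lambda_k\kappa'$$
in every copy of $\mathcal S_k(\kappa')$ that occurs. For $k=0$ this is the capacity constraint.

Consider the $c'$-mixtures whose input values are at most $\lambda_kr_e$. Their vectors of outlet values form a convex set. This set misses the open orthant in which all coordinates exceed $\lambda_{k+1}\rho$. A separating hyperplane gives a probability vector $\pi$ on the outlets of a cell under which each such mixture has mean outlet value at most $\lambda_{k+1}\rho$.

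Each last-level cell of $\mathcal S_{k+1}(\kappa')$ is a $c'$-run with $N=\sigma n$, because its inputs come from disjoint supplies. Weighted by $\pi^{(k)}$, these cells form a mixture whose input values are at most $\lambda_kr_e$. Hence $\pi^{(k+1)}=\pi^{(k)}\times\pi$ has the required property.

It follows that, for every code, some outlet $(a,b,\alpha)$ of $\mathcal S_d(\kappa)$ has $I(\Lambda_a;\Lambda_b|O_\alpha)\le n\lambda_d\kappa$, where $\Lambda_a,\Lambda_b$ are the views within the supply. Let $E$ be the content of the new pipe from $a$ to $b$. As in [17], [18],
$$I(M;E,\Lambda_b)\le I(M;E,O_\alpha)+I(M,E;\Lambda_b|O_\alpha)\le o(n)+I(\Lambda_a;\Lambda_b|O_\alpha). \tag{12}$$
Fano's inequality completes the proof. ∎

## V. Secrecy capacity: tapped nodes

Call $V$ *trivial* if any two of its rows $V(\cdot|x)$ are equal or have disjoint supports. Binary symmetric and binary erasure channels with capacity strictly between $0$ and $1$ are nontrivial.

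**Theorem 1.** If $V$ is trivial, then $C_s(\mathcal N[C(V)])=C_s(\mathcal N)$ for every network $\mathcal N$. Otherwise there are $\delta>0$ and multicast networks $\mathcal N$, with tapped nodes and pipes and an arbitrarily large number $L$ of links, such that
$$C_s(\mathcal N)\ge1\qquad\text{and}\qquad\sup_{c>0}C_s(\mathcal N[c])\le L^{-\delta}.$$

### A. Proof of Theorem 1

A trivial channel with $k$ distinct rows has capacity $\log k$, and its output identifies the row that was used. It therefore acts as a pipe of that capacity. Conversely, a receiver that is told the row can draw the output from its key. In both simulations a tapped node reveals only independent randomness beyond its original view, so the capacities agree.

Now let $V$ be nontrivial, and let $X$ be uniform on two inputs whose rows are distinct and overlap. Choose a column in which both rows are positive. The rows are not proportional, so some second column gives a nonzero determinant. After exchanging the rows if necessary, Lemma 1 yields an extension with $m=4$ and $\eta=\eta(h)>0$. We use cells with all three types of outlets.

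Let $g$ be as in Lemma 4. The expression $\eta(g)$ has ten entropy terms, so $\eta(g)\ge\lambda\eta-40\Delta$. On the other hand, (E3) gives $\eta(g)\le16\Delta$. Hence $\Delta\ge\lambda\eta/56$. In other words, $(\lambda,\theta\lambda)$ is an $\infty$-step for every $\lambda>0$, where
$$\theta=1-\frac{\eta}{56\rho}<1.$$
By Lemmas 3 and 5, $C_s(\mathcal N_d(1))\ge1$, while $C_s(\mathcal N_d(1)[c])\le\theta^d$ for all $c$.

All scales in $\mathcal N_d(1)$ are at most $1$, so each cell has one noisy link. Each level of the construction multiplies the numbers of links and of outlets by at most a constant. Thus $L\le K^d$ for a constant $K$ and all $d\ge1$, and we may take $\delta=\log(1/\theta)/\log K$. ∎

## VI. Secrecy capacity: tapped links

When only pipes are tapped, the two ends of a noisy link can synthesize it in private. This limits the loss, and the limit is exact.

**Theorem 2.** Let $0<c\le C^*(V)$. Then
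$$\inf_{\mathcal N}\frac{C_s(\mathcal N[c])}{C_s(\mathcal N)}=\frac{c}{C^*(V)},$$
where the infimum is over link-tapped multicast networks with $C_s(\mathcal N)>0$.

**Theorem 3.** Let $0<c<C^*(V)$. There is a network $\mathcal N$ with one source, one sink and one copy of $V$, in which every wiretap set is a single pipe, such that $C_s(\mathcal N[c])<C_s(\mathcal N)$.

For the binary erasure channel with erasure probability $p$ and uniform input, $C(X;Y)$ equals $1$ when $p\le1/2$ and the binary entropy $H_2(p)$ otherwise [9, Section II-F]. So for $p\le1/2$, only a pipe of a full bit can replace this channel in every link-tapped network. As $p\to1$, the worst-case loss factor at $c=C(V)$ is at least $H_2(p)/(1-p)\to\infty$.

### A. Proof of Theorem 2

*1) Networks approaching the ratio.* Fix $\epsilon>0$ and $0<c_0<C^*(V)$, and put $c'=(1+\epsilon)c$. Choose an input law with $C(X;Y)>c_0$ and the extension given by Lemma 2. We omit the outlets of type 3, so that the networks are link-tapped.

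There is $\Delta_0>0$ such that (2), with $c'$ in place of $c$ and with $\Delta=\Delta_0$, has no almost entropic solution for any $\lambda\in[c'/c_0,1]$. Otherwise we could let $\Delta\to0$ and take a limit point $(g,\lambda)$, and $g/\lambda$ would satisfy (1).

By Lemma 4, $(\lambda,\lambda-\Delta_0/\rho)$ is a $c'$-step for all $\lambda$ in this interval. Finitely many steps therefore lead from $1$ to some $\lambda_d\le c'/c_0$. Take $\kappa$ so large that every scale in $\mathcal N_d(\kappa)$ is at least $1/\epsilon$. By Lemmas 3 and 5, the ratio for this network is at most $c'/c_0$. Now let $\epsilon\to0$ and $c_0\to C^*(V)$.

*2) No network has a smaller ratio.* We need channel synthesis [9], [10] for every input sequence, and include the short soft-covering argument. Write $C^*=C^*(V)$ and fix $\epsilon>0$.

The encoder first sends the type of its input $\mathbf x\in\mathcal X^n$, using $O(\log n)$ bits. For this input law let $U$ attain $C(X;Y)$, with at most $|\mathcal X||\mathcal Y|+1$ values, and let $P$ be the i.i.d. law of $(U^n,X^n,Y^n)$. Put $\gamma=2^{n(C^*+\epsilon)}$. Call $(\mathbf u,\mathbf x)$ *good* if $P(\mathbf x|\mathbf u)\le\gamma P(\mathbf x)$. Call $(\mathbf u,\mathbf x,\mathbf y)$ good if in addition $P(\mathbf x,\mathbf y|\mathbf u)\le\gamma P(\mathbf x,\mathbf y)$.

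The two per-letter information densities have means at most $C^*$, and their exponential moments are bounded in terms of the alphabet sizes. The type class of $\mathbf x$ has probability at least $(n+1)^{-|\mathcal X|}$. Hence $P(\text{good}\,|\,\mathbf x)\ge1-2^{-\Omega(n)}$, uniformly in $\mathbf x$.

Draw $J=\lceil\gamma2^{n\epsilon}\rceil$ independent codewords $\mathbf u_j$ from $P$, and put $\xi=2^{-n\epsilon/4}$. By the Chernoff and union bounds, some codebook satisfies
$$\sum_j\frac{P(\mathbf x|\mathbf u_j)}{J\,P(\mathbf x)}\mathbb 1\{(\mathbf u_j,\mathbf x)\text{ good}\}\le1+\xi,$$
$$\sum_j\frac{P(\mathbf x,\mathbf y|\mathbf u_j)}{J\,P(\mathbf x,\mathbf y)}\mathbb 1\{(\mathbf u_j,\mathbf x,\mathbf y)\text{ good}\}\ge P(\text{good}\,|\,\mathbf x,\mathbf y)-\xi$$
for all $\mathbf x$ of the given type and all $\mathbf y$ with $V^n(\mathbf y|\mathbf x)>0$.

The encoder sends $j$ with probability equal to the $j$th term of the first sum divided by $1+\xi$. With the remaining probability it sends an arbitrary index. The decoder draws $\mathbf y$ from $P(\cdot|\mathbf u_j)$. Since $X-U-Y$ is a Markov chain, it outputs $\mathbf y$ with probability at least
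$$V^n(\mathbf y|\mathbf x)\,\frac{P(\text{good}\,|\,\mathbf x,\mathbf y)-\xi}{1+\xi}.$$
Its output law is therefore within $2^{-\Omega(n)}$ of $V^n(\cdot|\mathbf x)$ in total variation.

A code of blocklength $n$ for a link-tapped network $\mathcal N$ can thus be run on $\mathcal N[c]$ at blocklength $\lceil n(C^*+3\epsilon)/c\rceil\ge n$. The joint law of the message, its reconstructions and the contents of the original pipes changes by an exponentially small amount. So the error probability and the leakage change by $o(1)$. Letting $\epsilon\to0$ gives $C_s(\mathcal N[c])\ge(c/C^*)\,C_s(\mathcal N)$. ∎

### B. Proof of Theorem 3

Choose an input law with $C(X;Y)>c$, and apply Lemma 2 with $c_0=c$. Take one cell with one noisy link, no inputs and only the outlets of type 1. Give the pipe carrying $F_A$ capacity $h(A)$ and leave it untapped.

For each outlet $t$, let $a_t$ hear the source and let $b_t$ hear $a_t$. The pipe from $a_t$ to $b_t$ is a wiretap set by itself, and there are no other wiretap sets. Join each $b_t$ to a common sink by a pipe of capacity $\rho_t$.

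The code of Lemma 3, with $F_A$ left unencrypted, gives $a_t$ and $b_t$ a key of rate close to $\rho_t$. The source sends a separate part of the message through each outlet under a one-time pad. Hence $C_s(\mathcal N)\ge R^*=\sum_t\rho_t$.

Suppose that $C_s(\mathcal N[c])\ge R^*$, and consider codes whose rates tend to $R^*$. The pipes into the sink have total capacity $R^*$. By Fano's inequality, the pipe leaving $b_t$ must carry $n\rho_t-o(n)$ bits of information about $M$. The argument of (12) then gives
$$I\big(F_A;(F_i)_{i\in B}\big)\ge nh(B)-o(n)$$
for every outlet $(A,B)$. We also have $H(F_A)\le nh(A)$. As in (8), it follows that $H((F_i)_{i\in A})=nh(A)+o(n)$ for all $A$.

Finally, $I(F_1;F_2|W)=0$ and $H(W)\le nc$. A limit point of the normalized entropy functions of $(F_1,\dots,F_m,W)$ therefore satisfies (1), which is a contradiction. ∎

**Remark 1.** The following instance does not need Lemma 2. Let $Z_3,Z_4$ be independent fair bits, $X=Z_3\wedge Z_4$ and $Y=Z_3\vee Z_4$. The channel from $X$ to $Y$ is a Z-channel with crossover probability $2/3$ and capacity $\log(31/27)<0.2$. Here $\eta(h)=I(X;Y)=2H_2(1/4)-3/2$. If $g=h$ on $[1:4]$ and $I_g(1;2|W)=0$, then (E3) gives
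$$g(W)\ge I_g(1;2)+I_g(1;W|2)+I_g(2;W|1)\ge2I(X;Y)>0.245.$$
So the network above loses rate when this channel is replaced by any pipe of capacity at most $0.245$.

**Remark 2.** This example lies within the model of [4]. Let the wiretap output of every link equal its main output, so that all links are degraded and simultaneously maximizable. On an acyclic network, the causal codes of [4] are block codes in our sense, and our codes can be pipelined at a vanishing cost in rate. Only $u$ and $w$ use keys. They can draw their sequences from fair bits at rates below their outgoing capacities, as [4] requires.

## VII. Conclusion

We have shown that a noisy link in a wiretap network is not summarized by its capacity. When only pipes are tapped, the smallest pipe that can always replace a copy of $V$ has capacity $C^*(V)$, and the two-layer design loses a factor of exactly $C^*(V)/C(V)$ in the worst case. When nodes can be tapped, no pipe can replace a nontrivial channel, and the loss can grow polynomially with the network. Outer bounds for the equal-capacity noiseless model, such as those of [1], therefore need not hold for the noisy network.

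We have not determined the best exponent in Theorem 1, or the largest loss factor for singleton wiretap sets. Lemma 2 is proved by compactness, so it gives no bound on the size of the networks in Theorems 2 and 3.

## Appendix A: Proof of Lemma 2

Let $S=(X,Y)$, and let $\omega$ be uniform on $[0,1]$ and independent of $S$. Let $\mathcal F$ be the set of finite-valued measurable functions of $(S,\omega)$. Given finitely many members of $\mathcal F$, there is a function of $\omega$ with any prescribed finite law that is independent of them and of $S$. For an event $D$, let $E[D]$ equal $E$ on $D$ and a blank symbol elsewhere.

Suppose that the lemma fails. By compactness there is an almost entropic $g_0$ on $\mathcal F\cup\{W\}$ that equals $H$ on $\mathcal F$ and satisfies $I_{g_0}(X;Y|W)=0$ and $g_0(W)\le c_0$. After replacing $W$ by its copy over $\{X,Y\}$, we may assume that $I_{g_0}(W;E|S)=0$ for all $E\in\mathcal F$.

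Call an almost entropic function $f$ on $\mathcal F$ *admissible* if
$$I_f(X;Y)=0, \tag{A-1}$$
$$I_f(T;E|F)\le I(S,T;E|F)\quad\text{for all finite }T,E,F\subset\mathcal F. \tag{A-2}$$
Taking $T=E$ gives $f(E|F)\le H(E|F)$. So $f$ respects functional dependence, and we may identify a finite set of variables with the corresponding tuple. The function $f_0=g_0(\cdot|W)$ is admissible, and
$$f_0(S)\ge H(S)-c_0. \tag{A-3}$$

The example to keep in mind is $f(E)=H(E^n|W)/n$. There one can draw a second sample of $Y^n$ given $W$, and split the $n$ positions according to its letters. We show that every admissible function can be split in this way, although it has no positions. We first define a substitute for the type of $S^n$.

**Lemma 6.** For each admissible $f$ there are weights $\tau_f(s)\ge0$ with the following property. If, given $S=s$, the variable $U$ is uniform on $n_s$ values, then
$$f(U|S)=\sum_s\tau_f(s)\log n_s.$$
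Moreover, with $|\tau_f|=\sum_s\tau_f(s)$,
$$f(S)\le\sum_s\tau_f(s)\log\frac{|\tau_f|}{\tau_f(s)}. \tag{A-4}$$

We take $\tau_f=0$ off the support of $S$. Note that $\tau_{f_0}$ is the law of $S$.

*Proof.* By (A-2), independence given $S$ is inherited by $f$. Hence $f(U|S)=\sum_sf(U[S=s]\,|\,S)$.

Fix $s$, and consider variables that are uniform on $\mathbb Z_k$ given $S=s$ and blank otherwise. If two such variables $U_1,U_2$ are independent given $S$, then any two of $U_1,U_2,U_1+U_2$ are independent given $S$ and determine the third. Therefore $f(U_1|S)=f(U_2|S)$. Any two such variables are independent of a third given $S$, so all of them have the same value, say $\gamma(k)$.

Independence gives $\gamma(kk')=\gamma(k)+\gamma(k')$. For $k\le k'$, the variable $\lfloor k\omega\rfloor$ takes at most two values given $\lfloor k'\omega\rfloor$, so $\gamma(k)\le\gamma(k')+1$. Comparing large powers of $k$ with powers of $2$ yields $\gamma(k)=\gamma(2)\log k$. Put $\tau_f(s)=\gamma(2)$.

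For (A-4), partition $\mathbb Z_q$ into sets of sizes $n_s$, and let $U$ be uniform on the set indexed by $S$. Let $K$ be uniform on $\mathbb Z_q$ and independent of $U$. Then $K-U$ is independent of $(S,U)$, so
$$f(S)+\sum_s\tau_f(s)\log n_s=f(U)=f(U|K-U)\le f(K)=f(K|S)=|\tau_f|\log q.$$
Now let $n_s/q\to\tau_f(s)/|\tau_f|$. If $|\tau_f|=0$, the display gives $f(S)=0$. ∎

The next lemma lets us move between variables that have the same law.

**Lemma 7.** Let $U\in\mathcal F$. Suppose that $\phi:\mathcal F\to\mathbb R$ satisfies
$$0\le\phi(E)-\phi(F)\le I(U;E|F)$$
whenever $F$ is a function of $E$. Then $\phi(E)$ depends only on the joint law of $(U,E)$.

*Proof.* View variables as partitions. The hypothesis implies
$$|\phi(E)-\phi(F)|\le H(E|F)+H(F|E). \tag{A-5}$$
For an event $C$ let $p(C)=(\Pr(C,U=u))_u$. The function $\Psi(p)=\sum_up_u\log(\|p\|_1/p_u)$ is continuous, concave and homogeneous of degree one. Merging two classes $C,\tilde C$ of a partition raises the conditional entropy of $U$ by
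$$\operatorname{cost}(C,\tilde C)=\Psi(p(C)+p(\tilde C))-\Psi(p(C))-\Psi(p(\tilde C)).$$

An *exchange* swaps subsets $D\subseteq C$ and $\tilde D\subseteq\tilde C$ that have equal probability and lie in the same event $\{U=u\}$. It preserves $p(C)$ and $p(\tilde C)$. It changes $\phi$ by at most $\operatorname{cost}(C,\tilde C)$, because the partitions before and after both refine the merged one.

Two variables with the same joint law with $U$ are connected by finitely many exchanges, as one sees by correcting one class at a time. So it suffices to show that an exchange does not change $\phi$. By performing it in two halves, we may assume that $C\setminus D$ and $\tilde C\setminus\tilde D$ both meet $\{U=u\}$ in positive probability.

Put $\mathbf a=p(C)/p_u(C)$ and $\tilde{\mathbf a}=p(\tilde C)/p_u(\tilde C)$. Fix $k$, and let $\mu=\Pr(D)/r$ for a large integer $r$. Cut new classes $C_0,\dots,C_k$ out of $C\setminus D$ and $\tilde C\setminus\tilde D$, with
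$$p(C_j)=\mu(1-j/k)\,\mathbf a+\mu(j/k)\,\tilde{\mathbf a},$$
taking the first summand from $C$ and the second from $\tilde C$. By (A-5), this changes $\phi$ by $o(1)$ as $r\to\infty$, both before and after the exchange.

Cut $D$ and $\tilde D$ into $r$ pieces of probability $\mu$. Each $C_j$ also meets $\{U=u\}$ in a piece of probability $\mu$. A piece of $D$ can therefore be swapped with a piece of $\tilde D$ by exchanges between neighbors in the list $C,C_0,\dots,C_k,\tilde C$. This uses each neighboring pair at most twice and restores every $C_j$.

The two end pairs cost nothing, since their vectors are proportional. Let
$$\psi(t)=\Psi((1-t)\mathbf a+t\tilde{\mathbf a}),\qquad \delta_i=\psi\Big(\frac{i+1}{2k}\Big)-\psi\Big(\frac{i}{2k}\Big).$$
The $\delta_i$ are nonincreasing, so the costs of the other pairs add up to
$$\mu\sum_{j<k}(\delta_{2j}-\delta_{2j+1})\le\mu(\delta_0-\delta_{2k-1}).$$
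Summing over the $r$ pieces and letting $r\to\infty$, we find that the original exchange changes $\phi$ by at most $2\Pr(D)(\delta_0-\delta_{2k-1})$. This tends to $0$ as $k\to\infty$, because $\psi$ is continuous. ∎

**Lemma 8.** For each admissible $f$ there are admissible functions $f_y$, $y\in\mathcal Y$, such that
$$f(S)\le\sum_yf_y(S),\qquad \tau_f=\sum_y\tau_{f_y},\qquad \sum_{\tilde y}\tau_{f_y}(x,\tilde y)=\tau_f(x,y)\ \text{ for all }x,y. \tag{A-6}$$

*Proof.* Fix a fair bit $B$ that is a function of $\omega$. It is enough to find admissible functions $f_y$ with
$$f(E|F)\le\sum_yf_y(E|F),\qquad f_y(B[X=x]\,|\,X)\le\tau_f(x,y) \tag{A-7}$$
for all $E,F,x,y$. Indeed, by Lemma 6 these imply $\tau_f\le\sum_y\tau_{f_y}$ and $\sum_{\tilde y}\tau_{f_y}(x,\tilde y)\le\tau_f(x,y)$, and comparing total masses turns both into equalities.

By compactness, we need only construct the $f_y$ on a finite family $\mathcal A\subset\mathcal F$ that contains $X$, $Y$ and all the $B[X=x]$. We may also allow an arbitrarily small error in (A-2).

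*i. Construction.* Regard the members of $\mathcal A$ as $\mathbb Z_q$-valued. Choose masks $K=(K_E)_{E\in\mathcal A}$ uniform on $\mathbb Z_q$ and a label $L$ uniform on $\mathbb Z_\ell$. All of these are functions of $\omega$, independent of each other and of $\mathcal A$. Put $R_E=K_E-E$ and $R=(R_E)_{E\in\mathcal A}$. Then $R$ is independent of $\mathcal A$.

Let $\mathcal B$ be a finite set that contains every function of $(X,B,K,L)$, up to relabeling of its values. Let $g$ be the extension of $f$ given by (E1) over $\mathcal B$. By (A-1) and (A-2), $I_f(Y;X,B,K,L)=0$. Hence
$$I_g(Y';E)=0\quad\text{for every unprimed }E\in\mathcal F. \tag{A-8}$$
For $E\subseteq\mathcal A$, let $K_E$ be the tuple of its masks, and define
$$f_y(E)=g\big(K_E[Y=y]'\,\big|\,Y',R\big).$$
This function is almost entropic.

*ii. Proof of (A-1) and (A-7).* By (A-8) and (A-2), $g(K_E|Y',R)=f(E|R)=f(E)$. Given $Y'$, each $K_E[Y=y]'$ is a function of $K_E$, and together they determine $K_E$. This gives $f_y\le f$, the identity $I_{f_y}(X;Y)=0$, and the first inequality of (A-7).

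Now let $E=B[X=x]$ and $s=(x,y)$. Both $R_E$ and $R_X$ are functions of $(X,B,K)$. We may therefore drop the rest of $R$ from the conditioning and then remove the primes:
$$f_y(E|X)\le f\big(K_E[Y=y]\,\big|\,K_X[Y=y],Y,R_E,R_X\big).$$
The conditioning variables determine $\mathbb 1\{S=s\}$, and together with $B[S=s]$ they determine $K_E[Y=y]$. So the right side is at most
$$f(B[S=s]\,|\,\mathbb 1\{S=s\})=f(B[S=s]\,|\,S)=\tau_f(s).$$

*iii. Property (A-2) on one label.* Fix $y$ and sets $T,E,F\subseteq\mathcal A$. We may assume that $X,Y\in T$. Put $D=\{Y=y\}$ and $L_j=L-j\mathbb 1_D$ for $j\in\mathbb Z_\ell$. Define
$$G_j=\big(Y,L_j,K_{E\cup F}[L_j=0]\big),\qquad \bar G_j=\big(Y,L_j,K_F[L_j=0]\big),$$
$$J_j=I_g\big(K_T;G_j'\,\big|\,\bar G_j',R\big).$$
For $j=0$ all the components other than $Y$ lie in $\mathcal B$. So (A-8) and (A-2) give
$$J_0=I_f\big(K_T;K_E[L=0]\,\big|\,K_F[L=0],L,R\big)\le I(T;E|F)/\ell. \tag{A-9}$$

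We claim that $J_j=J_0$ for all $j$. Let $\Xi=(X,B,K)$. For $P=R$ or $P=(R,K_T)$, put $\phi_P(G)=I_g(P;G')$. For every $G\in\mathcal F$,
$$I_g(P;G'|\Xi)\le I_f(P;L|\Xi)+I_g(P;G'|\mathcal B)=0.$$
Hence, whenever $\bar G$ is a function of $G$,
$$0\le\phi_P(G)-\phi_P(\bar G)=I_g(P;G'|\bar G')\le I_f(\Xi;G|\bar G)\le I(S,\Xi;G|\bar G).$$
So Lemma 7 applies to $\phi_P$ with $U=(S,\Xi)$. Each $L_j$ is uniform and independent of $U$, so the laws of $(U,G_j)$ and $(U,\bar G_j)$ do not depend on $j$. The claim follows from
$$J_j=\phi_{(R,K_T)}(G_j)-\phi_{(R,K_T)}(\bar G_j)-\phi_R(G_j)+\phi_R(\bar G_j).$$

*iv. Summing over the labels.* Put $\Omega=(Y',R,L)$ and
$$E_j=K_E[D\cap\{L=j\}]',\qquad F_j=K_F[D\cap\{L=j\}]',\qquad F_*=K_F[D^c\cap\{L=0\}]'.$$
Given $\Omega$, the variables $E_j$ and $F_j$ are functions of $K[L=j]$, and $F_*$ is a function of $K[L=0]$. In particular, each of $E_0,F_0,F_*$ has conditional entropy at most $\epsilon=|\mathcal A|(\log q)/\ell$ given $\Omega$. Since $L$ is independent of $(K,R,Y')$ under $g$,
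$$I_{f_y}(T;E|F)\le I_g\big(K_T;(E_j)_j\,\big|\,(F_j)_j,\Omega\big)\le I_g\big(K_T;(E_j)_{j\ne0}\,\big|\,(F_j)_{j\ne0},F_*,\Omega\big)+3\epsilon.$$

The pair $(K_T,R)$ determines $S$. So, by (A-2) and (A-8), the variables $K[L=j]$ are independent under $g$ given $(K_T,\Omega)$. The last mutual information is therefore at most
$$\sum_{j\ne0}I_g(K_T;E_j|F_j,F_*,\Omega)\le\sum_{j\ne0}J_j\le I(T;E|F).$$
The first inequality here holds because $\{L_j=0\}=(D\cap\{L=j\})\cup(D^c\cap\{L=0\})$. The second follows from $J_j=J_0$ and (A-9). Letting $\ell\to\infty$ completes the proof. ∎

We now finish with the chain-rule argument known as correlation rounding [22]. Apply Lemma 8 repeatedly, starting from $f_0$, to obtain admissible functions $f_{y_1\cdots y_i}$ for $i\le k$. Define random variables $\hat S=(\hat X,\hat Y)$ and $Y_1,\dots,Y_k$ by
$$\Pr(\hat S=s,\ Y^k=y^k)=\tau_{f_{y^k}}(s).$$
By the second relation in (A-6), the same formula holds for every prefix $Y^i$, and $\hat S$ has the law of $S$. By the first relation, (A-3) and (A-4),
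$$H(S)-c_0\le\sum_{y^i}f_{y^i}(S)\le H(\hat S|Y^i)\quad\text{for all }i\le k.$$
By the third relation, $(\hat X,Y^i,Y_{i+1})$ and $(\hat X,Y^i,\hat Y)$ have the same law. Therefore
$$\sum_{i<k}I(\hat X;\hat Y|Y^i)=I(\hat X;Y^k)\le H(X).$$

For some $i$, the variable $U=Y^i$ thus satisfies $I(\hat S;U)\le c_0$ and $I(\hat X;\hat Y|U)\le H(X)/k$. By the support lemma [19], we may reduce $U$ to $|\mathcal X||\mathcal Y|+1$ values while preserving these two quantities and the law of $\hat S$. A limit point as $k\to\infty$ then shows that $C(X;Y)\le c_0$, contrary to the hypothesis. ∎
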